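\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\halmos}{\hfill $\Box$ \medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{Robust Sparse Recovery and the Grouping Effect\\
in Polynomial Time Whenever Near-Dependencies\\
Among the Columns Are Short}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The grouping effect is informative only if the measurement matrix has nearly
parallel columns, and the restricted isometry property forbids such columns.
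In this paper we show that efficient sparse recovery survives arbitrarily
strong near-dependencies, provided that they are short.
We assume only that a column lying within distance $d$ of the span of
moderately many other columns lies within distance $\kappa d$ of the span of
$r$ of them.
The near-dependencies may be unlimited in number, overlapping, and nested
over any number of scales.
Under this assumption, an algorithm that runs in polynomial time for fixed $r$
fits any data vector as well as the best $k$ columns do, using
$(2k)^{O(r\log(2r\kappa))}$ columns.
For Gaussian designs with unknown covariance and fixed $r,\kappa$, this gives
robust recovery of all $k$-sparse vectors from $\mathrm{poly}(k)\log n$
measurements, regardless of the condition number.
One further convex program adds the grouping effect.

The main step is a geometric theorem: under the same assumption, the span of
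any $s$ columns has a basis of $(r+1)$-term combinations whose condition number
is polynomial in $s$.
The degree of the polynomial grows like $\log\kappa$, and we show that this is
sharp for $r=1$.
\end{abstract}

\section{Introduction}

Guarantees for sparse recovery and guarantees for highly correlated features
are usually proved in regimes that exclude each other.
This section recalls both, describes what is known in between, and introduces
the condition under which we obtain them together.

\subsection{Sparse Regression}

Let $A\in\R^{m\times n}$, $n \geq 2$, have columns $a_1,\ldots,a_n$, and let
$y\in\R^m$.
The symbol $\nm{\cdot}$ denotes the Euclidean norm.
For $T\subseteq[n]=\{1,\ldots,n\}$, let $V_T$ be the span of the columns
indexed by $T$, let $P_T$ be the orthogonal projection onto $V_T$, and put
\[
f(T):=\nm{y-P_Ty}^2,\qquad d(j|T):=\nm{a_j-P_Ta_j}.
\]
Best subset selection asks for a set attaining
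$\OPT_k:=\min_{|S|\le k}f(S)$.
This is NP-hard \cite{Nat}, and the usual substitutes are the LASSO \cite{Tib}
and the Elastic Net \cite{ZH}.
The latter has the \emph{grouping effect}: its estimate satisfies a bound on
$|\hat x_i-\hat x_j|$ proportional to $\nm{a_i-a_j}$.
Ahsen, Challapalli and Vidyasagar \cite{ACV} proved the same for the CLOT norm
\[
\nm{z}_{C,\mu}:=(1-\mu)\nm{z}_1+\mu\nm{z},\qquad 0<\mu\le1 .
\]

\subsection{Compressed Sensing}

Now let $y=Ax+\eta$ with $\nm{\eta}\le\epsilon$.
A vector is $k$-sparse if it has at most $k$ nonzero entries, and
$\sigma_k(x)$ denotes the $\ell_1$-distance from $x$ to the set of such vectors.
If $A$ has the restricted isometry property (RIP), that is, it nearly preserves
the length of every $O(k)$-sparse vector, then $\ell_1$-norm minimization
estimates $x$ with error $O(\sigma_k(x)/\sqrt k+\epsilon)$ \cite{CRT,FR}.
According to \cite{ACV}, CLOT with small $\mu$ shares this guarantee and the
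Elastic Net does not.

The standard model for correlated columns takes the rows of $A$ to be
independent $N(0,\Sigma/m)$ vectors, where $\Sigma$ is unknown and has unit
diagonal.
When two columns nearly coincide, noise makes their individual coefficients
unidentifiable.
The error is therefore measured in the prediction norm
$\nm{v}_\Sigma:=(v^t\Sigma v)^{1/2}$.

\begin{definition}\label{def:rob}
A decoder achieves \textbf{robust sparse recovery of order $k$} with constants
$C,D$ if, for all $x\in\R^n$ and all $\nm{\eta}\le\epsilon$, its output satisfies
\[
\nm{\hat x-x}_\Sigma\le C\sigma_k(x)/\sqrt k+D\epsilon .
\]
\end{definition}

For $\Sigma=I$ this is the familiar requirement.
Exhaustive search meets it for every $\Sigma$ with $m=O(k\log n)$.
The difficulty is to meet it in polynomial time.

\subsection{Recovery with Ill-Conditioned Designs}

Correlated columns can be clustered before fitting \cite{BRGZ}, or tied together
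by an ordered $\ell_1$ penalty \cite{FN}.
Guarantees that do not deteriorate polynomially with the condition number are
known in several structured cases.
The paper \cite{KKMM} treats covariates that are walk-summable jointly with the
response.
Kelner, Koehler, Meka and Rohatgi treat a known dependency graph of small
treewidth \cite{KKMR21} and correlations due to a few latent variables
\cite{KKMR24}.
They also treat a known $\Sigma$ with few small eigenvalues, at a cost of
$k^{O(k)}$ measurements for each one or a running time exponential in $k$
\cite{KKMR23}.
Question 2.2 of \cite{KKMR23} asks for natural ill-conditioned families in which
every sparse predictor correlates with a member of a small dictionary.
For arbitrary $\Sigma$, a signal with \emph{random} support can be learned
efficiently \cite{CMS}.
On the other hand, conditional lower bounds indicate that the dependence on
conditioning cannot be removed in general \cite{ZWJ,GVV,LMW}.

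\subsection{Motivation and Contributions}

The two guarantees for CLOT in \cite{ACV} are never informative for the same
matrix, because the RIP keeps all columns far apart.
This is not a defect of the analysis.
Take $x=e_1-e_2$, fix columns $a_3,\ldots,a_n$ that span $\R^m$, and let
$a_2\to a_1$.
Then $y=Ax\to0$, so the minimizer of any fixed norm subject to $Az=y$ tends to
zero rather than to $x$.
It is natural to ask whether highly correlated pairs, or more generally short
near-dependencies, are a true obstacle to efficient recovery.
The following definition says that these are the only kind present.

\begin{definition}\label{def:swp}
Let $N,r\ge1$ be integers and let $\kappa\ge1$.
The matrix $A$ has the \textbf{short witness property (SWP)} of order $N$ with
constants $(r,\kappa)$ if every set of at most $N$ columns is linearly
independent and
\begin{equation}\label{eq:swp}
\min_{J\subseteq T,\ |J|\le r}d(j|J)\le\kappa\, d(j|T)
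\qquad\text{whenever }|T|<N,\ j\notin T .
\end{equation}
A covariance matrix $\Sigma$ has the SWP if $\Sigma^{1/2}$ has it.
\end{definition}

If $X\sim N(0,\Sigma)$, then for $\Sigma^{1/2}$ we have
$d(j|T)^2=\Var(X_j|X_T)$.
For $r=1$ and standardized variables, \eqref{eq:swp} says that the variance
inflation factor of each variable is at most $\kappa^2$ times what its largest
pairwise correlation alone would produce.
This case is essentially the \emph{strong local nondeterminism} of the theory of
Gaussian fields \cite{Ber,Pitt}.
No lower bound on $d(j|T)$ and no Markov structure are assumed.

Our contributions are the following.
\begin{itemize}
\item The SWP forces the span of any $s\le N$ columns to have a polynomially
well-conditioned basis of $(r+1)$-term combinations (Theorem \ref{thm:basis}).
This gives a family of the kind requested in \cite[Question 2.2]{KKMR23}, with
polynomial dependence on the sparsity.
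\item Under the SWP, best subset selection can be matched in polynomial time
with $\mathrm{poly}(k)$ columns.
This number depends neither on the conditioning nor on the accuracy
(Theorem \ref{thm:alg}).
\item For Gaussian designs, $\mathrm{poly}(k)\log n$ measurements give robust
sparse recovery on every support (Theorem \ref{thm:rec}), and the grouping effect
can be had simultaneously (Theorem \ref{thm:group}).
\item The exponent in Theorem \ref{thm:basis} must grow like $\log\kappa$ when
$r=1$ (Theorem \ref{thm:sharp}).
\end{itemize}
To our knowledge, no polynomial-time guarantee with $\mathrm{poly}(k,\log n)$
measurements was previously available under \eqref{eq:swp} alone, even for $r=1$.

Several ingredients come from earlier work.
Regressing each variable on a few others is Vecchia's construction \cite{Vec}.
Enlarging the dictionary until sparse predictors have small $\ell_1$-norm is the
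framework of \cite{KKMR23}.
The forward step is analyzed as in \cite{Nat,DK}, and alternating forward and
backward steps is well established \cite{Zhang}.
The proof of Theorem \ref{thm:basis} uses random marking as in \cite{Luby} and a
counting argument of Clarkson--Shor type \cite{CS}.
The main new elements are the polynomial bound in Theorem \ref{thm:basis}, the
pruning step in Lemma \ref{lem:prune}, and the construction in
Theorem \ref{thm:sharp}.

\section{Main Theoretical Results}

Section \ref{ss:basis} states the geometric theorem, and Section \ref{ss:alg}
turns it into an algorithm for an arbitrary data vector.
Robust recovery and the grouping effect are deduced in Sections \ref{ss:rec} and
\ref{ss:group}.
Section \ref{ss:sharp} concerns sharpness.
Throughout, for fixed $r$, we write
\begin{equation}\label{eq:F}
F_\kappa(s):=Q\,s^{1+8r\ln Q},\qquad\text{where } Q:=32r\kappa .
\end{equation}

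\subsection{Well-Conditioned Bases of Short Combinations}\label{ss:basis}

\begin{theorem}\label{thm:basis}
Suppose $A$ has the SWP of order $N$ with constants $(r,\kappa)$, and let
$1\le |S|=s\le N$.
Then $V_S$ has a basis of unit vectors $b_j$, $j\in S$, each a linear combination
of at most $r+1$ columns indexed by $S$, such that
\begin{equation}\label{eq:basis}
\sum_{j\in S}|c_j|\le F_\kappa(s)\,\Big\Vert\sum_{j\in S}c_jb_j\Big\Vert
\qquad\text{for all }c\in\R^S .
\end{equation}
\end{theorem}

The proof is the longest in the paper and is given in the Appendix.
The content of the theorem is that the bound is polynomial.
Eliminating the columns one at a time by means of \eqref{eq:swp} only gives a
bound of order $(1+\kappa)^s$.

Some hypothesis of the form \eqref{eq:swp} is necessary.
Suppose \eqref{eq:basis} holds for $S=T\cup\{j\}$ with a constant $F$, and expand
$a_j-P_Ta_j$ in the basis.
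Then some $b_i$ involves $a_j$ with a coefficient of magnitude at least
$1/(F\,d(j|T))$, which gives \eqref{eq:swp} with $\kappa=F$.

\subsection{Matching Best Subset Selection in Polynomial Time}\label{ss:alg}

For an index $j$ and a set $T$, let $W_j(T)$ minimize $d(j|J)$ over
$J\subseteq T\setminus\{j\}$ with $|J|\le r$.
We call it the \emph{witness} of $j$ in $T$.
A set $I\subseteq T$ is \emph{free in $T$} if $W_j(T)\cap I=\emptyset$ for all
$j\in I$.

Every $B\subseteq T$ contains a free set of size at least $|B|/(2r+1)$.
To find one, join each $j\in B$ to the elements of $W_j(T)\cap B$.
Every nonempty subgraph of this graph has a vertex of degree at most $2r$.
Select such a vertex, discard it and its neighbors, and repeat.

\medskip\noindent\textbf{Pruning.}
The input is a set $T$ and a vector $z$ supported in $T$.
While $|T|>4(r+1)k$, carry out the following pass.
\begin{enumerate}
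\item Give each $j\in T$ the price $|z_j|\,d(j|W_j(T))$.
\item Among the $\lceil|T|/2\rceil$ cheapest indices, choose a free set $I$ with
$|I|\ge|T|/(4r+2)$.
\item For each $j\in I$, replace the term $z_ja_j$ of $Az$ by
$z_jP_{W_j(T)}a_j$.
The resulting $z$ is supported in $T\setminus I$, which becomes the new $T$.
\end{enumerate}

\noindent\textbf{The algorithm.}
The parameters are $k$, $r$ and a budget $K$.
Put $q:=\lfloor K/(r+1)\rfloor-4k-1$, start from $T_0=\emptyset$, and repeat the
following phase.
\begin{enumerate}
\item For $i=0,\ldots,q$, obtain $T_{i+1}$ by adding to $T_i$ the set of at most
$r+1$ indices that decreases $f$ the most.
Record $T_{q+1}$.
\item Prune $T_q$ together with its least squares coefficient vector.
The resulting set is the next $T_0$.
\end{enumerate}
All sets that occur have at most $K$ elements.
The output $\hat x$ is the least squares coefficient vector of the recorded set
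with the smallest value of $f$.

\begin{theorem}\label{thm:alg}
Let $F=F_\kappa(k)$, and let the integer $K\ge3$ satisfy
\begin{equation}\label{eq:K}
K\ge100\,r^2F^2\ln^2(\kappa K).
\end{equation}
Suppose $A$ has the SWP of order $K+k$ with constants $(r,\kappa)$.
Then for every $y$, the output after $R\ge1$ phases is $K$-sparse and satisfies
\begin{equation}\label{eq:alg}
\nm{y-A\hat x}^2\le\OPT_k+2^{-R}\nm{y}^2 .
\end{equation}
Each phase takes $n^{r+1}\mathrm{poly}(m,K)$ arithmetic operations.
\end{theorem}

For $k\ge2$ we have $F\ge Q^6$, and $K=\lceil F^3\rceil=k^{O(r\log(2r\kappa))}$
satisfies \eqref{eq:K}.
Since $f$ takes finitely many values, the last term in \eqref{eq:alg} can be
dropped once $R$ is large enough.
For rational data these values are ratios of Gram determinants, so a number of
phases polynomial in the input length suffices for this.

The proof rests on two lemmas, both under the hypotheses of the theorem.

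\begin{lemma}\label{lem:forward}
If $|T|\le K$ and $|S|\le k$, then some $J$ with $|J|\le r+1$ satisfies
\[
f(T)-f(T\cup J)\ge F^{-2}\,[f(T)-f(T\cup S)] .
\]
\end{lemma}

\pf
We may assume $S\not\subseteq T$.
The vectors $(I-P_T)a_j$, $j\in S\setminus T$, are independent and satisfy
\eqref{eq:swp} with the same constants.
Indeed, their distance function is $d(j|T\cup T')$, and for $W=W_j(T\cup T')$ we
have $d(j|T\cup(W\cap T'))\le d(j|W)\le\kappa\,d(j|T\cup T')$.

Apply Theorem \ref{thm:basis} to these vectors, and expand
$v:=(P_{T\cup S}-P_T)y=\sum c_jb_j$.
Then
\[
\nm{v}^2=\langle y,v\rangle\le F\nm{v}\max_j|\langle y,b_j\rangle| .
\]
Each $b_j$ is a unit vector that is orthogonal to $V_T$ and lies in some
$V_{T\cup J}$ with $|J|\le r+1$.
Hence $\langle y,b_j\rangle^2\le f(T)-f(T\cup J)$.
Finally, $\nm{v}^2=f(T)-f(T\cup S)$.
\halmos

\begin{lemma}\label{lem:prune}
Suppose $|T|\le K$ and pruning turns $z$ into $z'$.
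Then for every $k$-sparse $x$,
\[
\nm{A(z'-x)}\le\Lambda\nm{A(z-x)},\qquad
\Lambda:=\exp\big(12r\ln^2(\kappa K)\big).
\]
\end{lemma}

\pf
Consider a single pass.
Put $S=\supp(x)$, $U=T\cup S$ and $\delta=\nm{A(z-x)}$.
We claim that all but at most $(2r+1)k$ indices $j\in T\setminus S$ satisfy
\begin{equation}\label{eq:cheap}
|z_j|\,d(j|T\setminus\{j\})\le(k+1)\kappa\delta .
\end{equation}
For $j\in T\setminus S$, the vector $z-x$ is supported in $U$ and has $j$-th entry
$z_j$.
Thus $|z_j|\,d(j|U\setminus\{j\})\le\delta$.
By the SWP there is a vector $g^j$, supported in $\{j\}\cup W_j(U)$, whose $j$-th
entry is $z_j$ and for which $\nm{Ag^j}\le\kappa\delta$.

If the claim were false, there would be a set $I$ of $k+1$ violators of
\eqref{eq:cheap} that is free in $U$.
Some nontrivial combination $g=\sum_{j\in I}\lambda_jg^j$ vanishes on $S$, since
this imposes at most $k$ linear conditions.
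Scale it so that $\max_j|\lambda_j|=\lambda_i=1$ for some $i\in I$.
Then $g$ is supported in $T$, and $g_i=z_i$ because $I$ is free.
Hence $|z_i|\,d(i|T\setminus\{i\})\le\nm{Ag}\le(k+1)\kappa\delta$, a contradiction.

By \eqref{eq:cheap} and the SWP, at most $(2r+2)k<|T|/2$ indices have a price above
$(k+1)\kappa^2\delta$.
None of them is deleted.
Each deletion moves $Az$ by the price of the deleted index, so the pass multiplies
the error by at most $1+K(k+1)\kappa^2\le(\kappa K)^2$.
It also multiplies $|T|$ by at most $1-1/(6r)$.
A pass occurs only when $|T|>8$, so there are at most $6r\ln K$ passes.
\halmos

\noindent\textbf{Proof of Theorem \ref{thm:alg}:}
Let $S$ attain $\OPT_k$, and let $x$ be its least squares coefficient vector.
We may assume that every recorded set has $f>f(S)$, since otherwise
\eqref{eq:alg} holds.
Consider a phase that starts with excess $\Delta:=f(T_0)-f(S)$.
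Lemma \ref{lem:forward} gives $f(T_q)-f(S)\le e^{-q/F^2}\Delta$.
One more application gives
\[
E:=f(T_q)-f(T_q\cup S)\le F^2[f(T_q)-f(T_{q+1})]\le F^2e^{-q/F^2}\Delta .
\]
Let $y^*=P_{T_q\cup S}\,y$, and let $z$ be the least squares vector of $T_q$.
Then $\nm{y^*-Az}^2=E$ and $\nm{y^*-Ax}^2=f(S)-f(T_q\cup S)\le E$.
Thus $\nm{A(z-x)}\le2\sqrt E$, and Lemma \ref{lem:prune} yields
$\nm{y^*-Az'}\le3\Lambda\sqrt E$.
Since $Az'\in V_{T_q\cup S}$,
\[
\nm{y-Az'}^2=f(T_q\cup S)+\nm{y^*-Az'}^2
\le f(S)+9\Lambda^2F^2e^{-q/F^2}\Delta .
\]
By \eqref{eq:K} and $F\ge k$,
\[
q\ge K/(2r)-6k\ge25\,rF^2\ln^2(\kappa K)\ge F^2\ln(18\Lambda^2F^2).
\]
Therefore both the recorded set and the next $T_0$ have excess at most $\Delta/2$.
The initial excess is at most $\nm{y}^2$, which proves \eqref{eq:alg}.
Each forward step and each pruning pass solves $O(n^{r+1})$ least squares problems
with at most $K$ columns.
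\halmos

Forward steps alone would use about $F^2\log(1/\zeta)$ columns to reach relative
accuracy $\zeta$, and so would give no guarantee of exact recovery.
Pruning removes this dependence.
Its large loss $\Lambda$ is harmless because only $\ln\Lambda$ enters the budget.

\subsection{Robust Sparse Recovery for Correlated Gaussian Designs}\label{ss:rec}

Let the rows of $A$ be independent $N(0,\Sigma/m)$ vectors.
There are absolute constants $C_0,c_0>0$ such that, if $m\ge C_0s\ln n$, then with
probability at least $1-2e^{-c_0m}$,
\begin{equation}\label{eq:iso}
\tfrac12\nm{v}_\Sigma^2\le\nm{Av}^2\le2\nm{v}_\Sigma^2
\qquad\text{for all $s$-sparse }v .
\end{equation}
This holds for every $\Sigma$.
It follows by applying the standard bounds on the singular values of a Gaussian
matrix \cite[Chapter 9]{FR} to each of the at most $n^s$ subspaces
$\Sigma^{1/2}\R^T$.

\begin{theorem}\label{thm:rec}
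Put $K=\lceil F_{2\kappa}(2k)^3\rceil$ and $N=K+2k$, so that
$N=(2k)^{O(r\log(2r\kappa))}$.
Suppose $\Sigma$ has unit diagonal and the SWP of order $N$ with constants
$(r,\kappa)$, and let $m\ge C_0N\ln n$.
Let $\hat x$ be the output of $R$ phases of the algorithm, with parameters
$(2k,r,K)$, on $y=Ax+\eta$.
With probability at least $1-2e^{-c_0m}$ over $A$, the following statements hold.
\begin{enumerate}
\item[(a)] For all $x\in\R^n$ and all $\nm{\eta}\le\epsilon$, if
$2^{-R}\nm{y}^2\le\epsilon^2$, then
\[
\nm{\hat x-x}_\Sigma\le9\,\sigma_k(x)/\sqrt k+4\epsilon .
\]
For $\epsilon=0$ this holds for all sufficiently large $R$, and then $\hat x=x$
if $x$ is $k$-sparse.
\item[(b)] Let $x$ be $k$-sparse, let $\eta\sim N(0,\nu^2I/m)$ be independent of
$A$, and let $2^{-R}\nm{y}^2\le\nu^2/m$.
Then with probability at least $1-n^{-N}$ over $\eta$,
\[
\nm{\hat x-x}_\Sigma^2\le100\,\nu^2N\ln n/m .
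\]
\end{enumerate}
\end{theorem}

\pf
Assume \eqref{eq:iso} with $s=N$.
The distance $d(j|T)$ is the minimum of $\nm{Av}$ over vectors $v$ supported in
$T\cup\{j\}$ with $v_j=1$.
For $|T|<N$ it is therefore within a factor $\sqrt2$ of the corresponding distance
for $\Sigma^{1/2}$.
So $A$ has the SWP of order $N$ with constants $(r,2\kappa)$, and
Theorem \ref{thm:alg} applies.

(a) We use Maurey's sampling argument.
Let $w$ be $x$ with its $k$ largest entries in magnitude set to zero, and put
$\tau=\nm{w}_1/\sqrt k=\sigma_k(x)/\sqrt k$.
Let $\bar w$ be the average of $k$ independent vectors, each equal to
$\nm{w}_1\mathrm{sign}(w_j)e_j$ with probability $|w_j|/\nm{w}_1$
(take $\bar w=0$ if $w=0$).
Since $\Sigma_{jj}=1$ and $\nm{a_j}^2\le2$,
\[
\E\big[\nm{\bar w-w}_\Sigma^2+\nm{A(\bar w-w)}^2\big]\le3\tau^2 .
\]
Hence there is a $2k$-sparse $x'$ for which $\nm{x'-x}_\Sigma$ and
$\nm{A(x'-x)}$ are both at most $\sqrt3\tau$.
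Put $\epsilon'=\epsilon+\sqrt3\tau$.
Then $\nm{y-Ax'}\le\epsilon'$, and \eqref{eq:alg} gives
$\nm{y-A\hat x}\le\sqrt2\,\epsilon'$.
Thus
\begin{equation}\label{eq:in}
\nm{A(\hat x-x')}\le(1+\sqrt2)\,\epsilon' .
\end{equation}
The vector $\hat x-x'$ is $N$-sparse, so \eqref{eq:iso} gives
$\nm{\hat x-x'}_\Sigma\le4\epsilon'$.
Therefore $\nm{\hat x-x}_\Sigma\le4\epsilon+5\sqrt3\,\tau$.
For $\epsilon=0$, take $R$ so large that the last term of \eqref{eq:alg} can be
dropped.
Exact recovery follows because any $N$ columns are independent.

(b) Put $D=\nm{A(\hat x-x)}$ and $B=\max_{|U|\le N}\nm{P_U\eta}$.
Expanding $\nm{y-A\hat x}^2\le\nm{\eta}^2+\nu^2/m$ gives $D^2\le2BD+\nu^2/m$, so
$D^2\le4B^2+2\nu^2/m$.
The bound $\Pr(\chi^2_N\ge u)\le2^{N/2}e^{-u/4}$ and a union bound show that
$B^2\le12\,\nu^2N\ln n/m$ with probability at least $1-n^{-N}$.
Finally, $\nm{\hat x-x}_\Sigma^2\le2D^2$.
\halmos

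\subsection{The Grouping Effect on the Same Designs}\label{ss:group}

The sparse estimate $\hat x$ may put all of its weight on one of two nearly equal
columns.
We now redistribute the weight without losing accuracy.
Define
\[
\nm{v}_G:=\min\Big\{\sum_{|J|\le r+1}\nm{Av^J}\ :\
v=\sum_{|J|\le r+1}v^J,\ \supp(v^J)\subseteq J\Big\}.
\]
This is an overlapping group LASSO norm in the sense of \cite{JOV}, with every
small set of columns serving as a group.
With $N$ as in Theorem \ref{thm:rec}, put $M=\lceil F_{2\kappa}(N)^2\rceil$, which
is again polynomial in $k$.
Let
\begin{equation}\label{eq:xt}
\nm{v}_*:=\max\{\nm{Av},\,\nm{v}_G/\sqrt M\},\qquad
\tilde x\in\argmin_z\nm{z}_{C,\mu}\ \text{ s.t. }\ \nm{z-\hat x}_*\le4\epsilon .
\end{equation}
For fixed $r$, this is a second-order cone program of polynomial size.

\begin{theorem}\label{thm:group}
In the setting of Theorem \ref{thm:rec}(a), let $\epsilon>0$ and
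$m\ge C_0(r+1)M\ln n$.
With probability at least $1-2e^{-c_0m}$, for all $k$-sparse $x$, all
$\nm{\eta}\le\epsilon$ and all $i,j$,
\[
\nm{\tilde x-x}_\Sigma\le14\epsilon,\qquad
|\tilde x_i-\tilde x_j|\le\frac{\nm{x}_{C,\mu}^2}{4\mu\epsilon}\,\nm{a_i-a_j} .
\]
\end{theorem}

\pf
Assume \eqref{eq:iso} with $s=(r+1)M\ge N$.
By Theorem \ref{thm:basis}, $\nm{v}_*=\nm{Av}$ for every $N$-sparse $v$.
In particular, \eqref{eq:in} with $x'=x$ gives $\nm{\hat x-x}_*\le3\epsilon$.
Hence $\nm{\tilde x-x}_*\le7\epsilon$.

Next we bound $\nm{v}_\Sigma$ for an arbitrary $v\neq0$ by the sampling argument of
\cite{Oli}.
Take an optimal decomposition $v=\sum v^J$.
Let $\bar v$ be the average of $M$ independent vectors, each equal to
$\nm{v}_G\,v^J/\nm{Av^J}$ with probability $\nm{Av^J}/\nm{v}_G$.
Then $\bar v$ is $s$-sparse and has mean $v$, so
\[
\nm{v}_\Sigma^2\le\E\nm{\bar v}_\Sigma^2\le2\,\E\nm{A\bar v}^2
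\le2\big(\nm{Av}^2+\nm{v}_G^2/M\big)\le4\nm{v}_*^2 .
\]
This proves the first bound.

For the second, assume $\tilde x_i\ne\tilde x_j$.
By optimality, the CLOT norm has a subgradient $g$ at $\tilde x$ such that
$\langle g,z-\tilde x\rangle\ge0$ for every feasible $z$.
Both points $z=x\pm\epsilon(e_i-e_j)/\nm{a_i-a_j}$ are feasible.
Therefore
\[
\frac{\epsilon\,|g_i-g_j|}{\nm{a_i-a_j}}\le\langle g,x-\tilde x\rangle
\le\nm{x}_{C,\mu}-\nm{\tilde x}_{C,\mu}.
\]
We have $g=(1-\mu)u+\mu\tilde x/\nm{\tilde x}$, where $u$ is a subgradient of the
$\ell_1$-norm at $\tilde x$.
Since $(u_i-u_j)(\tilde x_i-\tilde x_j)\ge0$ and
$\nm{\tilde x}\le\nm{\tilde x}_{C,\mu}$, it follows that
$|g_i-g_j|\ge\mu|\tilde x_i-\tilde x_j|/\nm{\tilde x}_{C,\mu}$.
Combine the two inequalities and use $\alpha(\beta-\alpha)\le\beta^2/4$.
\halmos

Any grouping constant that is uniform over these designs must diverge as
$\epsilon\to0$.
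Indeed, in the absence of noise $x=e_i$ has to be recovered however close $a_j$
is to $a_i$.

\subsection{Sharpness of the Dependence on $\kappa$}\label{ss:sharp}

The next theorem shows that nested pairs of correlated columns can conceal an
arbitrary design whose conditioning is about $\kappa^h$.
The sparsity grows by a factor of only $2^h$.

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge24$, $\theta=12/\kappa$, $\gamma=\theta/4$, and let $h\ge1$ be an
integer.
Let $u_1,\ldots,u_n$ be unit vectors, each at distance at least $\theta^h$ from the
span of the others.
Below, $e$ ranges over binary strings of length less than $h$.
Take orthonormal vectors $g_l$ and $b_{l,e}$, for $l\in[n]$ and $e\ne\emptyset$,
that are orthogonal to $u_1,\ldots,u_n$.
For $\omega\in\{0,1\}^h$, put
\[
b_{l,\emptyset}:=u_l-\sum_{e\ne\emptyset}\theta^{|e|}b_{l,e},\qquad
a_{l,\omega}:=g_l+\sum_{e:\ e1\text{ is a prefix of }\omega}\gamma^{|e|+1}b_{l,e}.
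\]
\begin{enumerate}
\item[(a)] The $n2^h$ columns $a_{l,\omega}$ have the SWP of every order with
constants $(1,\kappa)$.
Each $u_l$ is a linear combination of the $2^h$ columns with first index $l$.
\item[(b)] Suppose $n=2$ and the two distances equal $\theta^h$.
Let $S$ consist of all $s=2^{h+1}$ columns.
Then for $r=1$, inequality \eqref{eq:basis} cannot hold with a constant smaller
than $(s/2)^{\log_2(\kappa/12)}$.
\end{enumerate}
\end{theorem}

\pf
(a) Fix $l$, and let $Y_l$ be the $2^h$-dimensional space with basis
$g_l,(b_{l,e})_e$.
It contains $u_l$.
On $Y_l$, let $\varphi_\emptyset$ be the coordinate functional of $g_l$, let
$\varphi_{e1}$ be that of $b_{l,e}$, and put
$\varphi_{e0}:=\gamma\varphi_e-\varphi_{e1}$.
By induction, $\varphi_p(a_{l,\omega})$ equals $\gamma^{|p|}$ if $p$ is a prefix of
$\omega$, and is zero otherwise.
Taking $|p|=h$ shows that the columns $a_{l,\omega}$ form a basis of $Y_l$.

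Let $|p|=t+1$.
Induction also shows that $|\varphi_p(g_l)|\le\gamma^{t+1}$, that
$|\varphi_p(b_{l,e})|\le\gamma^{t-|e|}$ if $e$ is a proper prefix of $p$, and that
$\varphi_p(b_{l,e})=0$ otherwise.
Hence the squares of these values sum to at most $2$, and
\[
|\varphi_p(u_l)|\le\sum_{i=0}^t\theta^i\gamma^{t-i}\le2\theta^t .
\]

Now let $j=(l,\omega)\notin T$, and note that $\nm{b_{l,\emptyset}}\le\sqrt2$ and
$\gamma\le1/8$.
If no member of $T$ has first index $l$, then
$d(j|T)\ge\langle a_j,g_l\rangle=1$ and $\nm{a_j}\le2$, so \eqref{eq:swp} holds.
Otherwise, let $p$ be the shortest prefix of $\omega$ that is not a prefix of any
$\omega'$ with $(l,\omega')\in T$, and write $|p|=t+1$.
Some $i=(l,\omega')\in T$ agrees with $j$ in the first $t$ bits, so
\[
d(j|\{i\})\le\nm{a_j-a_i}\le\gamma^{t+1}\big(\sqrt2+2\gamma/(1-\gamma)\big)
\le2\gamma^{t+1}.
\]
If $|p|=h$, put $\varphi=\varphi_p$.
If $|p|<h$, put $\varphi=\varphi_p-\theta^{-t-1}\varphi_p(u_l)\,\varphi_{p1}$, so
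that $\varphi(u_l)=0$.
The coefficient of $\varphi_{p1}$ is at most $2/\theta$ in magnitude.
In both cases $\varphi$ vanishes on the columns of $T$ with first index $l$, and
$|\varphi(a_j)|\ge\gamma^{t+1}/2$.

Let $w'$ be the vector in the span of $u_1,\ldots,u_n$ that satisfies
$\langle w',u_l\rangle=\varphi(u_l)$ and is orthogonal to the other $u_{l'}$.
It is zero if $|p|<h$.
If $|p|=h$, its norm is at most $2\theta^{h-1}/\theta^h=2/\theta$.
The vector
\[
w:=w'+\varphi(g_l)g_l+\sum_{e\ne\emptyset}\varphi(b_{l,e})b_{l,e}
\]
represents $\varphi$ on $Y_l$ and is orthogonal to $Y_{l'}$ for $l'\neq l$.
Thus $w\perp V_T$.
In both cases $\nm{w}^2\le2+4/\theta^2\le9/\theta^2$.
Hence $d(j|T)\ge\theta\gamma^{t+1}/6\ge d(j|\{i\})/\kappa$.
In particular, all the columns are independent.

(b) Let $w$ be a unit vector in the span of $u_1,u_2$ that is orthogonal to $u_1$.
Let $z=z_1+z_2$, with $z_l\in Y_l$, be a combination of at most two columns.
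Then $|\langle w,z\rangle|=\theta^h|\langle z_2,u_2\rangle|$.
If $z_1=0$, then $|\langle z_2,u_2\rangle|\le\nm{z}$.
Otherwise $z_2=\alpha a_{2,\omega}$ for some $\alpha$ and $\omega$, and
$|\langle z_2,u_2\rangle|\le|\alpha|=|\langle z,g_2\rangle|\le\nm{z}$.
So in any expansion $w=\sum c_jb_j$ into unit two-term combinations,
$1\le\theta^h\sum|c_j|$.
Finally, $\theta^{-h}=(s/2)^{\log_2(\kappa/12)}$.
\halmos

Part (a) also bears on algorithms other than ours.
Take the $u_l$ to be arbitrary standardized Gaussian covariates with variance
inflation factors at most $L^2$, and take the other vectors to be fresh standard
Gaussian variables.
The new covariates can be simulated without knowing the covariance, and a
$k$-sparse predictor becomes $2^hk$-sparse.
A linear predictor in the new covariates gives one in the old, with no larger
error, on dropping the fresh variables.
We can take $2^h\le2L^{1/\log_2(\kappa/12)}$.
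Thus a method using $k^\alpha$ measurements, up to logarithms, under the SWP with
constants $(1,\kappa)$ would handle all such designs with
\[
(2k)^\alpha L^{\alpha/\log_2(\kappa/12)}
\]
measurements, up to logarithms.
An exponent $\alpha=o(\log\kappa)$ would therefore reduce the cost of
ill-conditioning in \emph{general} sparse regression to an arbitrarily small power
of $L$.
We know of no polynomial-time method that achieves this.
This last statement is a reduction, not an unconditional lower bound.

\section{Examples}

We verify the SWP for four families.
The algorithm is not told the groups, the tree or the sampling locations.

\subsection{Unknown Groups}

Suppose $[n]$ is partitioned into groups $G$ of size at most $r+1$, and that the
columns within each group are independent.
Suppose also that $\nm{Av}^2\ge\kappa^{-2}\sum_G\nm{Av_G}^2$ for all $N$-sparse $v$,
where $v_G$ is the restriction of $v$ to $G$.
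Then $d(j|T)\ge d(j|T\cap G)/\kappa$ for $j\in G$, so the SWP holds however badly
each group is conditioned.
With singleton groups, this includes the RIP.

\subsection{Clusters Within Clusters}

Take a rooted tree with positive edge lengths and all leaves at distance $1$ from
the root.
Attach to each edge an independent centered Gaussian variable with variance equal
to its length.
Let $X_j$ be the sum along the path to leaf $j$.
Given a nonempty $T$, let $\ell$ be the length of the part of this path that is
shared with no leaf in $T$.
Then $\Var(X_j|X_T)\ge\ell$, and $\Var(X_j-X_i)=2\ell$ for some $i\in T$.
So the SWP of every order holds with constants $(1,\sqrt2)$, for any depth and any
cluster sizes.

\subsection{Rough Fields with Arbitrary Contamination}

Let $B$ be fractional Brownian motion on $\R^D$ with index $H\in(0,1)$, so that
$B(0)=0$ and $\Var(B(t)-B(t'))=\nm{t-t'}^{2H}$.
Pitt \cite{Pitt} proved that, for some $c=c(H,D)>0$,
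\[
\Var\big(B(t)\,|\,B(t'):\nm{t'-t}\ge\rho\big)\ge c\rho^{2H}
\qquad\text{for }0<\rho\le\nm{t}.
\]
Let $Z$ be \emph{any} centered Gaussian field, independent of $B$, with $Z(0)=0$
and $\Var(Z(t)-Z(t'))\le L\nm{t-t'}^{2H}$.
Sample $X=B+Z$ at arbitrary distinct nonzero points.
Adding $Z$ cannot decrease conditional variances, and it multiplies the variance of
an increment by at most $1+L$.
So the SWP of every order holds with $r=1$ and $\kappa^2=(1+L)/c$.
No graphical structure is imposed, and the number of small eigenvalues is not
limited.
Already for the ordinary random walk, the LASSO needs $\Omega(\sqrt n)$ measurements
to recover some $2$-sparse vector \cite{KKMR21}.

\subsection{Overlapping Dependencies of Higher Order}

Let $X$ be Brownian motion integrated $r-1$ times, sampled at distinct positive
times.
The corresponding columns are the functions $u\mapsto(t-u)_+^{r-1}/(r-1)!$ in
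$L^2(0,\infty)$.
By duality, $1/d(t|T)$ is the least value of $\nm{\varphi^{(r)}}_{L^2}$ over
functions $\varphi$ that vanish to order $r$ at $0$, vanish on $T$, and equal $1$
at $t$.
Let $t_1,\ldots,t_r$ be the points of $T\cup\{0\}$ nearest to $t$, with $0$ counted
$r$ times.
Let $h_1\le\cdots\le h_r$ be their distances from $t$, and put
$\Gamma=\sqrt{h_r}/(h_1\cdots h_r)$.

Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$.
The test function
\[
\varphi(u)=\chi\big((u-t)/h_r\big)\prod_{i<r}\frac{u-t_i}{t-t_i}
\]
shows that $1/d(t|T)\le C_r\Gamma$.
Conversely, if $\varphi(t)=1$ and $\varphi$ vanishes at $t_1,\ldots,t_r$, then its
divided difference at these $r+1$ points is $\pm1/(h_1\cdots h_r)$.
That difference is the integral of $\varphi^{(r)}/r!$ against a B-spline probability
density bounded by $r/h_r$.
Schwarz' inequality gives $\nm{\varphi^{(r)}}_{L^2}\ge r!\,\Gamma/\sqrt r$.
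Hence the SWP of every order holds, with $\kappa$ depending only on $r$.

\section{Discussion and Concluding Remarks}

The results above separate two aspects of collinearity that a condition number
merges.
For near-dependencies with short witnesses, the strength of the dependence has no
effect on our measurement bound.
Only the factor $\kappa$, by which long regressions improve on short ones, has a
cost.
In particular, robust sparse recovery and the grouping effect, the two aims of
\cite{ACV}, can be attained together on designs with arbitrarily highly correlated
columns.

The exponents are large and have not been optimized.
On designs covered by the RIP or by \cite{KKMR21}, the earlier methods need far
fewer measurements.
The exponent comes entirely from Lemma \ref{lem:forward}.
If that lemma is known for a particular family with a smaller constant
$F\ge\sqrt k$, then the proof of Theorem \ref{thm:alg} applies unchanged, and
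$\kappa$ enters \eqref{eq:K} only through its logarithm.

Two questions remain open.
We do not know the correct dependence of the exponent in Theorem \ref{thm:basis}
on $r$.
We also do not know whether the search over $n^{r+1}$ sets in each forward step can
be avoided.

\section*{Appendix: Proof of Theorem \ref{thm:basis}}

The columns are removed in $O(r\log s)$ random rounds.
Each removed column contributes the normalized residual of its regression on a
witness among the survivors.
To bound the coefficient of this basis vector, we must set aside those earlier
columns that would supply a better witness.
The random marking ensures that there are few of them.

\medskip\noindent\textbf{Step 1: Witnesses.}
For each $j\in S$, list the sets $J\subseteq S\setminus\{j\}$ with $|J|\le r$ in a
fixed order of nondecreasing $d(j|J)$.
For $Z\subseteq S$, let $W_j(Z)$ be the first listed set contained in $Z$.
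Then
\begin{gather}
W_j(Z)\subseteq Z'\subseteq Z\quad\Longrightarrow\quad W_j(Z')=W_j(Z),
\label{eq:cons}\\
d(j|W_j(Z))\le\kappa\,d(j|Z\setminus\{j\}). \label{eq:wit}
\end{gather}

\noindent\textbf{Step 2: The removal process.}
We construct sets $S=U_0\supseteq U_1\supseteq\cdots$.
An index $i\in U_t\setminus U_{t+1}$ is said to be removed in round $t$.
Its \emph{weight} is $Q^{t+1}$, and its \emph{parents} are the elements of
$W_i(U_t)$.
We say that $i$ \emph{touches} itself and its parents.
For $h\in S$, the \emph{load} $\lambda_t(h)$ is the total weight of the indices
removed before round $t$ that touch $h$.

At the start of round $t$, define for each $j\in U_t$ a set
$H_t(j)\subseteq S\setminus U_t$ as follows.
Begin with $Z=S$.
As long as $W_j(Z)\not\subseteq U_t$, delete from $Z$ an element of
$W_j(Z)\setminus U_t$ whose round of removal is earliest, breaking ties by a fixed
rule.
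Let $H_t(j)$ be the set of deleted elements.
At the end $W_j(Z)\subseteq U_t\subseteq Z$, so \eqref{eq:cons} and \eqref{eq:wit}
give
\begin{equation}\label{eq:iso-j}
d(j|W_j(U_t))\le\kappa\,d\big(j\,|\,S\setminus(H_t(j)\cup\{j\})\big).
\end{equation}
Call $j\in U_t$ \emph{light} in round $t$ if
\begin{equation}\label{eq:light}
\kappa\Big(1+\lambda_t(j)+\sum_{h\in H_t(j)}\lambda_t(h)\Big)\le Q^{t+1},
\end{equation}
and \emph{heavy} otherwise.
All of these objects are determined by the rounds before $t$.

In round $t$, mark each index of $S$ with probability $p=1/(r+1)$, independently of
all other marks.
Remove $j\in U_t$ if it is light, it is marked, and no element of $W_j(U_t)$ is
marked.
In particular, the parents of an index removed in round $t$ belong to $U_{t+1}$.
Given the earlier rounds, a light index is removed with probability at least
$p(1-p)^r\ge1/(4r)$.

\medskip\noindent\textbf{Step 3: The sets $H_t(j)$ are small.}
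Put $n_t=\E|U_t|$.
We claim that, for $t'<t$,
\begin{equation}\label{eq:cs}
\E\sum_{j\in U_t}\big|H_t(j)\cap(U_{t'}\setminus U_{t'+1})\big|
\le e^{t-t'}n_{t'} .
\end{equation}
Condition on the rounds before $t'$.
Let $Y$ be the set of indices in $U_{t'}$ that are unmarked in all of the rounds
$t',\ldots,t-1$.
Then $Y\subseteq U_t$.
Each index of $U_{t'}$ belongs to $Y$ independently with probability
$\pi=(1-p)^{t-t'}$.

Suppose $h\in H_t(j)$ was removed in round $t'$.
Let $Z\supseteq U_t$ be the current set at the moment $h$ was deleted, and let
$J=W_j(Z)$.
No element of $J$ was removed in an earlier round than $h$, so $J\subseteq U_{t'}$.
By \eqref{eq:cons}, $J=W_j(Y\cup J)$.
Different elements $h$ give different sets $J$, because $J$ is no longer contained
in $Z$ once $h$ has been deleted.
It is therefore enough to count, for each $j\in U_{t'}$, the sets
$J\subseteq U_{t'}\setminus\{j\}$ with $J=W_j(Y\cup J)$.

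For a fixed $J$, this event depends only on $Y\setminus J$.
Its intersection with $\{J\subseteq Y\}$ is the event $\{W_j(Y)=J\}$.
So the expected number of such sets is
\[
\sum_J\pi^{-|J|}\Pr\{W_j(Y)=J\}\le\pi^{-r}=(1+1/r)^{r(t-t')}\le e^{t-t'} .
\]
Summing over $j\in U_{t'}$ and taking expectations proves \eqref{eq:cs}.

\medskip\noindent\textbf{Step 4: The process ends quickly.}
Let $\beta=1-1/(8r)$.
We prove by induction that $n_t\le s\beta^t$.
This is clear for $t=0$, so assume it up to $t$.

Suppose $h$ was removed in a round $t'<t$.
Apart from $h$ itself, only indices removed before round $t'$ touch $h$.
Since $h$ was light in round $t'$,
\[
\lambda_t(h)=\lambda_{t'}(h)+Q^{t'+1}\le2Q^{t'+1}.
\]
Moreover, an index removed before round $t$ touches at most $r$ elements of $U_t$,
so
\[
\sum_{j\in U_t}\lambda_t(j)\le r\sum_{t'<t}|U_{t'}|\,Q^{t'+1}.
\]
Sum the left side of \eqref{eq:light} over $j\in U_t$, divide by $Q^{t+1}$, and use
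\eqref{eq:cs}.
This shows that the expected number of heavy indices in round $t$ is at most
\begin{align*}
\frac{\kappa}{Q^{t+1}}\Big[n_t+\sum_{t'<t}(r+2e^{t-t'})\,n_{t'}Q^{t'+1}\Big]
&\le\kappa s\beta^t\Big[\frac1Q+3r\sum_{l\ge1}\Big(\frac{e}{\beta Q}\Big)^l\Big]\\
&\le s\beta^t\Big(\frac1{32}+\frac13\Big)\le\frac{s\beta^t}{2}.
\end{align*}
Here we used $Q=32r\kappa$ and $\beta\ge7/8$, which give
$e/(\beta Q)\le1/(10r\kappa)$.
Each light index is removed with probability at least $1/(4r)$.
Hence
\[
n_{t+1}\le\Big(1-\frac1{4r}\Big)n_t+\frac1{4r}\cdot\frac{s\beta^t}2
\le s\beta^{t+1},
\]
which completes the induction.

For $L=\lfloor8r\ln s\rfloor+1$ we get $n_L<1$.
Thus $U_L=\emptyset$ for some outcome of the marks.
Fix such an outcome.

\medskip\noindent\textbf{Step 5: The basis.}
If $j$ was removed in round $t$, put
\[
b_j:=\frac{a_j-P_{W_j(U_t)}a_j}{d(j|W_j(U_t))}.
\]
This is a unit vector, and it involves only the at most $r+1$ columns that $j$
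touches.
Parents are removed strictly later than their children.
So the change from $(a_j)$ to $(b_j)$ is triangular with nonzero diagonal, and the
$b_j$ form a basis of $V_S$.

Let $v=\sum c_ib_i$.
We show by induction on the round of removal that $|c_j|$ is at most $\nm{v}$ times
the weight of $j$.
Let $j$ be removed in round $t$.
Put $B=H_t(j)\cup\{j\}$ and $\Pi=I-P_{S\setminus B}$.
The parents of $j$ lie outside $B$, so \eqref{eq:iso-j} gives
$\nm{\Pi b_j}\ge1/\kappa$.
Also, $\Pi b_i=0$ unless $i$ touches an element of $B$.
Any such $i\ne j$ either belongs to $H_t(j)$ or has a parent in $B$.
In both cases it was removed before round $t$.

Apply $\Pi$ to $v$, and use the induction hypothesis followed by \eqref{eq:light}.
This gives
\[
|c_j|\le\kappa\Big(\nm{v}+\sum_{i\ne j,\ i\text{ touches }B}|c_i|\Big)
\le\kappa\Big(1+\sum_{h\in B}\lambda_t(h)\Big)\nm{v}\le Q^{t+1}\nm{v}.
\]
Every weight is at most $Q^L\le Q\,s^{8r\ln Q}$.
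Summing over the $s$ indices gives \eqref{eq:basis}.
\halmos

\begin{thebibliography}{99}

\bibitem{Nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,''
\emph{SIAM J. Comput.}, vol. 24, 1995.

\bibitem{Tib} R. Tibshirani, ``Regression shrinkage and selection via the lasso,''
\emph{J. Roy. Statist. Soc. B}, vol. 58, 1996.

\bibitem{ZH} H. Zou and T. Hastie, ``Regularization and variable selection via the
elastic net,'' \emph{J. Roy. Statist. Soc. B}, vol. 67, 2005.

\bibitem{ACV} M. E. Ahsen, N. Challapalli and M. Vidyasagar, ``Two new approaches to
compressed sensing exhibiting both robust sparse recovery and the grouping effect,''
arXiv:1410.8229.

\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, ``Stable signal recovery from
incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to
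Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{BRGZ} P. B\"uhlmann, P. R\"utimann, S. van de Geer and C.-H. Zhang,
``Correlated variables in regression: clustering and sparse estimation,''
\emph{J. Statist. Plann. Inference}, vol. 143, 2013.

\bibitem{FN} M. Figueiredo and R. Nowak, ``Ordered weighted $\ell_1$ regularized
regression with strongly correlated covariates: theoretical aspects,''
\emph{AISTATS}, 2016.

\bibitem{KKMM} J. Kelner, F. Koehler, R. Meka and A. Moitra, ``Learning some popular
Gaussian graphical models without condition number bounds,'' arXiv:1905.01282.

\bibitem{KKMR21} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``On the power of
preconditioning in sparse linear regression,'' arXiv:2106.09207.

\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Lasso with latents:
efficient estimation, covariate rescaling, and computational-statistical gaps,''
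\emph{COLT}, 2024.

\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Feature adaptation
for sparse linear regression,'' arXiv:2305.16892.

\bibitem{CMS} G. Chandrasekaran, R. Meka and K. Stavropoulos, ``Sparse linear
regression is easy on random supports,'' arXiv:2511.06211.

\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan, ``Lower bounds on the
performance of polynomial-time algorithms for sparse linear regression,''
arXiv:1402.1918.

\bibitem{GVV} A. Gupte, N. Vafa and V. Vaikuntanathan, ``Sparse linear regression and
lattice problems,'' \emph{Theory of Cryptography Conference}, 2024.

\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff, ``The condition-number barrier
in sparse least squares,'' arXiv:2608.02588.

\bibitem{Ber} S. M. Berman, ``Local nondeterminism and local times of Gaussian
processes,'' \emph{Indiana Univ. Math. J.}, vol. 23, 1973.

\bibitem{Pitt} L. D. Pitt, ``Local times for Gaussian vector fields,''
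\emph{Indiana Univ. Math. J.}, vol. 27, 1978.

\bibitem{Vec} A. V. Vecchia, ``Estimation and model identification for continuous
spatial processes,'' \emph{J. Roy. Statist. Soc. B}, vol. 50, 1988.

\bibitem{DK} A. Das and D. Kempe, ``Submodular meets spectral: greedy algorithms for
subset selection, sparse approximation and dictionary selection,'' \emph{ICML}, 2011.

\bibitem{Zhang} T. Zhang, ``Adaptive forward-backward greedy algorithm for learning
sparse representations,'' \emph{IEEE Trans. Inform. Theory}, vol. 57, 2011.

\bibitem{Luby} M. Luby, ``A simple parallel algorithm for the maximal independent set
problem,'' \emph{SIAM J. Comput.}, vol. 15, 1986.

\bibitem{CS} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in
computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.

\bibitem{JOV} L. Jacob, G. Obozinski and J.-P. Vert, ``Group lasso with overlap and
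graph lasso,'' \emph{ICML}, 2009.

\bibitem{Oli} R. I. Oliveira, ``The lower tail of random quadratic forms with
applications to ordinary least squares,'' \emph{Probab. Theory Related Fields},
vol. 166, 2016.

\end{thebibliography}

\end{document}
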